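\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ones}{\bm{1}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\opnorm}[1]{\|#1\|_{\rm op}}
\newcommand{\Fnorm}[1]{\|#1\|_{\rm F}}
\newcommand{\Lnorm}[1]{\left\|#1\right\|_{L^2}}
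\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\He}{He}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Method of moments for empirical Bayes linear regression:\\
A short proof of the risk bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the linear model $\y=\X\bbeta+\beps$ whose $p$ coefficients are
sampled independently from an unknown subgaussian prior. Fan, Shen, Wang and Wu
proved that their Empirical Bayes Method of Moments (EBMoM) recovers a growing
number of moments of the prior from $n\geq p^{1-o(1)}$ observations. We give a
short proof of their main theorem. One application of the Efron--Stein
inequality controls the summary statistics of every order, and a deterministic
Lipschitz estimate carries this control through the estimating equations. The
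estimator and the assumptions are unchanged. The bound on the truncated mean
squared error of the $k$th moment improves from
$(Ck)^{5k^2}\rho^{2k^2}/(n\wedge p)$ to $(C\rho)^{k^2+k}/p$, where
$\rho=(p/n)\vee1$.
\end{abstract}

\tableofcontents

\section{Introduction}

In the empirical Bayes (EB) approach of Robbins \cite{Rob56}, the distribution
of many latent parameters is learned from the data that they generate. This
paper concerns the linear model
\begin{equation}\label{eq:model}
\y=\X\bbeta+\beps,\qquad \X=[\x_1,\ldots,\x_p]\in\R^{n\times p},
\end{equation}
in which $\beta_1,\ldots,\beta_p$ are i.i.d.\ with an unknown law $g$, and the
noise $\beps\sim\N(0,\sigma^2\I_n)$ is independent of $\bbeta$, with $\sigma>0$
known. We regard $\X$ as fixed. A random design independent of $(\bbeta,\beps)$
is covered by conditioning.

Each response in \eqref{eq:model} mixes many coefficients, so the moments of the
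data are nonlinear functions of the moments of $g$. Fan, Shen, Wang and Wu
\cite{FSWW26} arranged these relations into a triangular system, whose solution
they call the \emph{Empirical Bayes Method of Moments} (EBMoM). Their main
result \cite[Theorem 3]{FSWW26} states that, outside an event of probability at
most
\begin{equation}\label{eq:old}
\Delta_k=(Ck)^{5k^2}\frac{1}{n\wedge p}\Big(\frac pn\vee1\Big)^{2k^2},
\end{equation}
the estimate of the $k$th central moment has mean squared error at most
$\Delta_k$. From this they deduce that $g$ can be learned from
$n\geq p^{1-o(1)}$ observations, a threshold that they also show to be optimal.

Their proof takes about sixteen pages. It follows the bias and the variance of
an oracle estimator through one induction, supported by nine lemmas, and then
compares the oracle with the actual estimator through a second induction. It is
natural to ask:
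\begin{quotation}
\em How much probability theory does the analysis of EBMoM need?
\end{quotation}
We show that one variance bound suffices. Our contributions are the following.
\begin{enumerate}
\item We prove that the $k$th summary statistic, divided by $k!$, is within
$C\sqrt p$ of its target in $L^2$, with $C$ independent of $k$. The argument
treats the coefficients and the noise together and uses only two derivatives of
the Hermite polynomials. It needs no variance decomposition of tensors, no norms
of Hadamard powers, and no Hermite covariance formula.
\item We treat the triangular system pathwise. The two inductions, with their
nested truncation events, are replaced by one scalar recursion. No oracle
estimator is introduced.
\item We obtain \cite[Theorem 3]{FSWW26} in full, with a bound smaller than
\eqref{eq:old}.
\end{enumerate}
The only outside results used in the proof are the Efron--Stein inequality and
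the standard bound on a subgaussian moment generating function.

\subsection{Related work}

\paragraph{The original analysis of EBMoM}
The estimator and the theorem are due to \cite{FSWW26}, and we know of no proof
other than theirs. We keep three of its elementary ingredients and prove them
again in the form needed here. They are the expectation of the summary statistic
\cite[Lemma 9]{FSWW26}, the idea of bounding the coefficients of the system by
squared entries of the Gram matrix \cite[Lemma 10]{FSWW26}, and the use of the
mean value theorem to account for the estimated mean
\cite[Section 6.2.2]{FSWW26}.

\paragraph{Variance inequalities and stability}
Combining the inequality of Efron, Stein and Steele \cite{ES81,Ste86} with a
Taylor expansion is a classical device. For example, it yields the Gaussian
Poincar\'e inequality \cite[Section 3.7]{BLM13}. Expanding in one coordinate at
a time is also the basis of Lindeberg's method; see \cite{Cha06}. Separating the
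fluctuation of the statistics from the stability of the moment map is the
textbook way to study moment estimators \cite[Chapter 4]{vdV98}, and our
stability estimate is an instance of Cauchy's method of majorants. What we add
is that, once the $k$th equation is divided by $k!$, both tools apply to EBMoM
with constants independent of $k$.

\paragraph{Other estimators of the prior}
Moment methods for random effects go back at least to \cite{Hen53}, and higher
moments in linear mixed models are studied in \cite{WSZ12}. The denoised method
of moments \cite{WY20} turns estimated moments into a distribution.
Likelihood-based methods for \eqref{eq:model} include gradient flows
\cite{FGSW23}, mean-field approximations \cite{MSS23,LD26} and, for designs of
full column rank, composite marginal likelihood \cite{HZ26}.

\subsection{Notations}
We write $\|\cdot\|$, $\opnorm{\cdot}$ and $\Fnorm{\cdot}$ for the Euclidean,
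operator and Frobenius norms, and $\Lnorm{U}=(\E U^2)^{1/2}$ for a random
variable $U$. The all-ones vector in $\R^p$ is $\ones$. The prior has mean $m_1$
and central moments $\mu_k=\E(\beta_1-m_1)^k$. We set $\rho:=(p/n)\vee1$. The
letter $C$ denotes a positive constant that may change between occurrences. It
depends only on the parameters $M$ and $c_0$ introduced below, and never on
$n$, $p$ or $k$.

\subsection{Organization}
Section \ref{sec:method} recalls the estimator and states the theorem.
Section \ref{sec:discussion} records two by-products of the argument and a
question that remains open. The proof is in Section \ref{sec:proof}.

\section{Method of moments for EB linear regression}\label{sec:method}

\subsection{Construction of moment estimators}

The following definitions are those of \cite[Section 2.1]{FSWW26}, with the
tensor notation written out. The response is first centered with an estimate of
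the mean:
\[
\hat m_1:=\frac{\ones^\top\X^\top\y}{\|\X\ones\|^2},\qquad
\hat\y:=\y-\hat m_1\X\ones.
\]
Let $\He_k$ be the monic Hermite polynomials, so that
$\sum_{k\geq0}\He_k(x)\lambda^k/k!=e^{\lambda x-\lambda^2/2}$. For $k\geq2$, the
$k$th summary statistic is $F_k(\hat\y)$, where
\[
F_k(\bw):=\sum_{j=1}^p(\sigma\|\x_j\|)^k
\He_k\Big(\frac{\x_j^\top\bw}{\sigma\|\x_j\|}\Big),\qquad \bw\in\R^n,
\]
and a zero column contributes zero. With $\bH:=\X^\top\X$, put
\[
A_k:=\sum_{j,s=1}^pH_{js}^k,\qquad
G_{d_1,\ldots,d_t}:=\sum_{j=1}^p\ \sum_{1\leq s_1<\cdots<s_t\leq p}
H_{js_1}^{d_1}\cdots H_{js_t}^{d_t}.
\]
The EBMoM estimates $\hat\mu_2,\hat\mu_3,\ldots$ are computed in turn from
\begin{equation}\label{eq:ebmom}
\hat\mu_k:=\frac1{A_k}\bigg[F_k(\hat\y)-\sum_{t\geq2}\
\sum_{\substack{d_1+\cdots+d_t=k\\ d_i\geq2}}
\binom{k}{d_1,\ldots,d_t}G_{d_1,\ldots,d_t}\,
\hat\mu_{d_1}\cdots\hat\mu_{d_t}\bigg].
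\end{equation}
The tuples $(d_1,\ldots,d_t)$ are ordered, and the sum is empty when $k\leq3$.

\subsection{Statistical guarantees}

We work under the two assumptions of \cite{FSWW26}.

\begin{assumption}[Prior distribution]\label{assump:prior}
There is $M>0$ such that $(\E|\beta_1-m_1|^q)^{1/q}\leq M\sqrt q$ for all
$q\geq1$.
\end{assumption}

\begin{assumption}[Design matrix]\label{assump:design}
For a constant $c_0>0$ and an integer $k_0$, we have $\opnorm{\X}\geq c_0\sigma$
and
\[
\frac{A_\ell}{\opnorm{\X}^{2\ell}}\geq
\begin{cases}
c_0(n\wedge p), & \ell=1,2,\\
p\,(c_0/\rho)^\ell, & 3\leq\ell\leq k_0.
\end{cases}
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{assump:prior} and \ref{assump:design}, there is a
constant $C_*\geq1$, depending only on $c_0$ and $M$, with the following
property. For $2\leq k\leq k_0$, let
\[
\cC_k:=\bigg\{\sum_{\ell=2}^k\frac{|\hat\mu_\ell-\mu_\ell|}{\ell!}\leq1\bigg\},
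\qquad
\delta_k:=\frac{(C_*\rho)^{k^2+k}}{p}.
\]
Then
\[
\Prob(\cC_k)\geq1-\delta_k
\qquad\text{and}\qquad
\E\big[(\hat\mu_k-\mu_k)^2\mathbf 1_{\cC_k}\big]\leq\delta_k.
\]
\end{theorem}

The event $\cC_k$ is $(\X,\y)$-measurable. Since $k^2+k\leq2k^2$ and
$p\geq n\wedge p$, we have $\delta_k\leq\Delta_k$ when $C\geq C_*$ in
\eqref{eq:old}. Theorem \ref{thm:main} therefore contains
\cite[Theorem 3]{FSWW26}. In particular, it can take the place of that theorem
in the derivation of the Wasserstein guarantee for the prior
\cite[Corollary 4]{FSWW26}.

\section{Discussion}\label{sec:discussion}

\paragraph{Other designs}
The lower bounds on $A_\ell$ enter only in the last lines of the proof. If
Assumption \ref{assump:prior} holds, $\opnorm{\X}\geq c_0\sigma$, and
$A_1,\ldots,A_k$ are merely positive, then \eqref{eq:product} below gives
\[
\E\bigg[\Big(1\wedge\sum_{\ell=2}^k\frac{|\hat\mu_\ell-\mu_\ell|}{\ell!}\Big)^2\bigg]
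\leq\frac1p\prod_{\ell=2}^k
\Big(1+\frac{Cp\opnorm{\X}^{2\ell}}{A_\ell}\Big)^2.
\]
The size of $A_1$ plays no role. The central moments can thus be estimated well
even when $\hat m_1$ is inaccurate.

\paragraph{Heavier tails}
The proof uses Assumption \ref{assump:prior} only through \eqref{eq:mgf}, and
only for $|\lambda|\leq12$. Suppose that $M\sqrt q$ is weakened to $Mq$ in that
assumption. Then \eqref{eq:mgf} still holds for $|\lambda|\leq c/M$, with $c>0$
universal \cite[Proposition 2.7.1]{Ver18}. Multiplying $\bbeta$, $\beps$ and
$\sigma$ by $\theta=1\wedge\frac{c}{12M}$ restores the required range, preserves
Assumption \ref{assump:design}, and multiplies $\mu_k$ and $\hat\mu_k$ by
$\theta^k$. The resulting loss of $\theta^{-2k}$ is absorbed by enlarging $C_*$.
Hence Theorem \ref{thm:main} extends to subexponential priors, with $\cC_k$
defined in the rescaled model.

\paragraph{Sample complexity of a fixed moment}
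For fixed $k$ and $p\to\infty$, Theorem \ref{thm:main} gives consistency of
$\hat\mu_k$ when $n\gg p^{1-1/(k^2+k)}$, whereas \eqref{eq:old} requires
$n\gg p^{1-1/(2k^2+1)}$. For i.i.d.\ Gaussian designs and $k\geq3$, the optimal
threshold is conjectured in \cite[Section 5]{FSWW26} to be $p^{1-1/k}$. Our
argument does not reach this threshold.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

After normalizing the estimating equations, we proceed in two steps:
\begin{enumerate}[(i)]
\item We show that the random error in each equation is $O(\sqrt p)$ in $L^2$
(Lemma \ref{lem:concentration}).
\item We show that the nonlinear part of each equation is $O(p)$-Lipschitz near
the true moments (Lemma \ref{lem:stability}).
\end{enumerate}
Solving the $k$th equation then magnifies the error by a factor $1+O(p/A_k)$.

\subsection{Normalized estimating equations}

Multiplying $\X$, $\y$ and $\sigma$ by a common positive number changes neither
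the estimates nor the assumptions, and decreasing $c_0$ weakens
Assumption \ref{assump:design}. We may therefore suppose that
\[
\opnorm{\X}=1,\qquad c_0\leq1,\qquad \sigma\leq1/c_0.
\]
All rows and columns of $\X$ and $\bH$ then have norm at most $1$. Collect the
randomness into the vector $\bxi:=(\bbeta-m_1\ones,\beps)\in\R^{p+n}$, and set
\[
\bar\y:=\y-m_1\X\ones=[\X,\I_n]\,\bxi,\qquad
\z:=\X^\top\bar\y=\B\bxi,\qquad \B:=[\bH,\X^\top].
\]
The columns of $\B$ have norm at most $1$. Since $\B\B^\top=\bH^2+\bH$, we also
have $\opnorm{\B}^2\leq2$ and $\Fnorm{\B}^2\leq2p$.

\paragraph{Exponential moments}
A centered variable $W$ with $(\E|W|^q)^{1/q}\leq M\sqrt q$ for all $q\geq1$
satisfies $\E e^{\lambda W}\leq e^{KM^2\lambda^2}$ for all real $\lambda$, where
$K$ is universal \cite[Proposition 2.5.2]{Ver18}. Thus the independent
coordinates of $\bxi$ obey
\begin{equation}\label{eq:mgf}
\E e^{\lambda\xi_s}\leq e^{C\lambda^2}.
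\end{equation}
Let $\bxi'$ be an independent copy of $\bxi$. If $U$ is a linear form in
$(\bxi,\bxi')$ whose coefficient vector has norm at most $\sqrt2$, then
\eqref{eq:mgf} gives $\E e^{8|U|}\leq\E e^{8U}+\E e^{-8U}\leq C$. By
Cauchy--Schwarz, any two such forms satisfy
\begin{equation}\label{eq:exp}
\Lnorm{e^{|U|+2|V|}}\leq C.
\end{equation}
We will use the forms $\xi_s$, $\xi_s'-\xi_s$, and $\bw^\top\bar\y$ with
$\|\bw\|\leq1$. The last kind includes $z_j=\x_j^\top\bar\y$.

\paragraph{Hermite polynomials}
We have $F_k(\bw)/k!=\sum_jh_{j,k}(\x_j^\top\bw)$, where
\[
\sum_{k\geq0}h_{j,k}(x)\lambda^k
=\exp\big(\lambda x-\lambda^2\sigma^2\|\x_j\|^2/2\big).
\]
This series shows that
\begin{equation}\label{eq:hermite}
h_{j,k}'=h_{j,k-1},\qquad
|h_{j,k}(x)|\leq Ce^{|x|},\qquad
\E\,h_{j,k}(x+\x_j^\top\beps)=\frac{x^k}{k!}.
\end{equation}
For the first fact, differentiate in $x$. For the second, dominate the series
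termwise by that of $\exp(\lambda|x|+\lambda^2\sigma^2/2)$, whose coefficients
are nonnegative and sum to $e^{|x|+\sigma^2/2}$. For the third, replace $x$ by
$x+\x_j^\top\beps$ and take expectations, which turns the right side into
$e^{\lambda x}$.

\paragraph{The equations}
Put $a_\ell:=\mu_\ell/\ell!$ and $\hat a_\ell:=\hat\mu_\ell/\ell!$. For a real
sequence $b=(b_\ell)$, define
\[
Q_k(b):=\sum_{t\geq2}\ \sum_{\substack{d_1+\cdots+d_t=k\\ d_i\geq2}}
G_{d_1,\ldots,d_t}\,b_{d_1}\cdots b_{d_t}.
\]
Then
\begin{equation}\label{eq:system}
A_k\hat a_k+Q_k(\hat a)=\frac{F_k(\hat\y)}{k!},\qquad
A_ka_k+Q_k(a)=\frac{\E F_k(\bar\y)}{k!}.
\end{equation}
The first identity is a rearrangement of \eqref{eq:ebmom}. For the second, we
integrate out $\beps$ by \eqref{eq:hermite} and apply the multinomial theorem:
\[
\frac{\E F_k(\bar\y)}{k!}
=\sum_{j=1}^p\frac1{k!}\,\E\Big(\sum_{s=1}^pH_{js}\xi_s\Big)^k
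=\sum_{t\geq1}\ \sum_{\substack{d_1+\cdots+d_t=k\\ d_i\geq1}}
G_{d_1,\ldots,d_t}\,a_{d_1}\cdots a_{d_t}.
\]
The term $t=1$ is $A_ka_k$, and the terms with some $d_i=1$ vanish because
$a_1=0$.

\subsection{Concentration of the summary statistics}

\begin{lemma}\label{lem:concentration}
For every $k\geq2$, the error $\eta_k:=\big(F_k(\hat\y)-\E F_k(\bar\y)\big)/k!$
satisfies $\Lnorm{\eta_k}\leq C\sqrt p$.
\end{lemma}

\begin{proof}
Write $f_j:=h_{j,k}$. By \eqref{eq:hermite}, both $|f_j'(x)|$ and $|f_j''(x)|$
are at most $Ce^{|x|}$. Regard
\[
S:=\frac{F_k(\bar\y)}{k!}=\sum_{j=1}^pf_j(z_j)
\]
as a function of $\bxi$. We bound $S-\E S$ and $F_k(\hat\y)/k!-S$, whose sum is
$\eta_k$.

\medskip\noindent\textbf{Bounding the first term.}
Let $S_s$ be the value of $S$ when $\xi_s$ is replaced by $\xi_s'$. The
Efron--Stein inequality \cite[Theorem 3.1]{BLM13}, valid for any
square-integrable function of independent variables, states that
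\[
\Var(S)\leq\sum_s\E\Var\big(S\mid(\xi_r)_{r\neq s}\big)
=\sum_s\E\Var(S_s\mid\bxi).
\]
The replacement moves $z_j$ by $B_{js}(\xi_s'-\xi_s)$, where $|B_{js}|\leq1$.
Taylor's theorem and the inequality $x^2/2\leq e^{|x|}$ give
\[
S_s=S+(\xi_s'-\xi_s)\,\partial_sS+R_s,\qquad
|R_s|\leq C\sum_jB_{js}^2\,e^{|z_j|+2|\xi_s'-\xi_s|}.
\]
By \eqref{eq:exp} and the triangle inequality in $L^2$, we have
$\E R_s^2\leq C(\sum_jB_{js}^2)^2\leq C\sum_jB_{js}^2$. Now $S-\xi_s\partial_sS$
is a function of $\bxi$, so subtracting it from $S_s$ does not affect the
conditional variance. Moreover, $\xi_s'$ is independent of $\partial_sS$ and has
second moment at most $C$. Hence
\[
\Var(S)\leq\sum_s\E\big(\xi_s'\,\partial_sS+R_s\big)^2
\leq C\,\E\|\nabla S\|^2+C\Fnorm{\B}^2.
\]
Since $\nabla S=\B^\top(f_j'(z_j))_{j=1}^p$, \eqref{eq:exp} gives
$\E\|\nabla S\|^2\leq2\sum_j\E f_j'(z_j)^2\leq Cp$. Thus $\Var(S)\leq Cp$.

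\medskip\noindent\textbf{Bounding the second term.}
Let $\bu:=\X\ones/\|\X\ones\|$, $\zeta:=\bu^\top\bar\y$ and $\bv:=\X^\top\bu$,
so that $\|\bv\|\leq1$. The definition of $\hat m_1$ says that
$\hat\y=\bar\y-\zeta\bu$, and therefore $\x_j^\top\hat\y=z_j-\zeta v_j$. By the
mean value theorem,
\[
\Big|\frac{F_k(\hat\y)}{k!}-S\Big|
\leq\sum_j\big|f_j(z_j-\zeta v_j)-f_j(z_j)\big|
\leq C\sum_j|v_j|\,e^{|z_j|+2|\zeta|}.
\]
By \eqref{eq:exp}, the right side has $L^2$ norm at most
$C\sum_j|v_j|\leq C\sqrt p$.
\end{proof}

\subsection{Stability of the correction term}

Define the cumulative error
\[
D_k:=\sum_{\ell=2}^k|\hat a_\ell-a_\ell|,\qquad D_1:=0.
\]

\begin{lemma}\label{lem:stability}
Whenever $D_{k-1}\leq1$, we have $|Q_k(\hat a)-Q_k(a)|\leq Cp\,D_{k-1}$.
\end{lemma}

\begin{proof}
The rows of $\bH$ have norm at most $1$. So, if all $d_i\geq2$,
\[
|G_{d_1,\ldots,d_t}|
\leq\sum_j\sum_{s_1<\cdots<s_t}H_{js_1}^2\cdots H_{js_t}^2
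\leq\sum_j\frac1{t!}\Big(\sum_sH_{js}^2\Big)^t\leq\frac p{t!}.
\]
Writing $\hat a=a+(\hat a-a)$ and expanding the product gives
\[
\Big|\prod_{i=1}^t\hat a_{d_i}-\prod_{i=1}^ta_{d_i}\Big|
\leq\prod_{i=1}^t\big(|a_{d_i}|+|\hat a_{d_i}-a_{d_i}|\big)
-\prod_{i=1}^t|a_{d_i}|.
\]
Every tuple occurring in $Q_k$ lies in $\{2,\ldots,k-1\}^t$, and we sum the last
bound over this whole set. With $\alpha:=\sum_{\ell=2}^{k-1}|a_\ell|$, the
result is
\[
|Q_k(\hat a)-Q_k(a)|
\leq p\sum_{t\geq0}\frac{(\alpha+D_{k-1})^t-\alpha^t}{t!}
=p\,e^\alpha\big(e^{D_{k-1}}-1\big).
\]
Finally, $\alpha\leq\E e^{|\xi_1|}\leq C$, and $e^x-1\leq2x$ for $x\in[0,1]$.
\end{proof}

\subsection{Completing the proof}

Let $T_k:=D_k\wedge1$. For $2\leq k\leq k_0$ and every realization of the data,
\begin{equation}\label{eq:recursion}
T_k\leq T_{k-1}+\frac{|\eta_k|+Cp\,T_{k-1}}{A_k}.
\end{equation}
Indeed, if $D_{k-1}>1$, then $T_k=T_{k-1}=1$. Otherwise $T_{k-1}=D_{k-1}$ and
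$T_k\leq T_{k-1}+|\hat a_k-a_k|$. In that case \eqref{eq:recursion} follows by
subtracting the two identities in \eqref{eq:system} and applying
Lemma \ref{lem:stability}.

Take $L^2$ norms in \eqref{eq:recursion} and use Lemma \ref{lem:concentration}.
The numbers $r_k:=\Lnorm{T_k}+p^{-1/2}$ then satisfy
$r_k\leq(1+Cp/A_k)\,r_{k-1}$ and $r_1=p^{-1/2}$. Consequently,
\begin{equation}\label{eq:product}
\E T_k^2\leq\frac1p\prod_{\ell=2}^k\Big(1+\frac{Cp}{A_\ell}\Big)^2.
\end{equation}

Assumption \ref{assump:design} gives $p/A_\ell\leq(\rho/c_0)^\ell$ for
$2\leq\ell\leq k_0$. For $\ell=2$ this uses $n\wedge p=p/\rho$ and
$\rho/c_0\geq1$. Set $C_*:=2(1+C)/c_0$, with $C$ as in \eqref{eq:product}. Then
$\ell\,(1+Cp/A_\ell)\leq(C_*\rho)^\ell$, and so
\[
(k!)^2\,\E T_k^2\leq\frac1p\prod_{\ell=2}^k(C_*\rho)^{2\ell}\leq\delta_k.
\]
Outside $\cC_k=\{D_k\leq1\}$ we have $T_k=1$, while on $\cC_k$ we have
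$|\hat\mu_k-\mu_k|\leq k!\,T_k$. Therefore
\[
\Prob(\cC_k^c)\leq\E T_k^2\leq\delta_k,\qquad
\E\big[(\hat\mu_k-\mu_k)^2\mathbf 1_{\cC_k}\big]\leq(k!)^2\,\E T_k^2\leq\delta_k,
\]
which proves Theorem \ref{thm:main}.\qed

\end{document}
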